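# A short proof of the easy and hard sign patterns for max cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** McCormick, Rao and Rinaldi classified Max Cut instances on $n$ nodes by the matching number of their positive edges. Logarithmic matching number makes the problem polynomial, while allowing a fixed power of $n$ makes it strongly NP-hard. This note gives a shorter proof, in which each half rests on one local replacement of an edge. The hardness half uses only the weights $\pm1$. When parallel edges are allowed, it applies to every polynomial-time constructible family of positive subgraphs whose matching number is at least a fixed power of $n$.

Let $G=(V,E,w)$ be an undirected graph with $n$ nodes and rational edge weights. Parallel edges are allowed unless we call the graph simple. For $S\subseteq V$, the *cut* $\delta(S)$ consists of the edges between $S$ and $V\setminus S$, and $w(\delta(S))$ is their total weight. Changing all signs turns maximization into minimization, and we follow [7] in minimizing. *Min Cut* minimizes over all cuts, including the empty one. *Min Proper Cut* minimizes over the nonempty cuts, and *Min $s$-$t$ Cut* over the cuts that separate two given nodes $s$ and $t$.

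The *negative graph* $G^-$ consists of $V$ and the edges of negative weight. We write $m(H)$ for the size of a largest matching in a graph $H$. A maximal matching $M$ can be found greedily. Its endpoints meet every edge of $H$, so $m(H)/2\le |M|\le m(H)$.

McCormick, Rao and Rinaldi [7, Theorem 6] showed that, for fixed $k$, Min Cut is polynomial when $m(G^-)=O(\log n^k)$ and becomes strongly NP-hard at $m(G^-)=\Omega(n^{1/k})$. They proved the same for the two variants. Their algorithm first treats negative edges covered by two nodes or by one, and then reduces the general problem to these cases by enumeration and contraction. Their hardness proof encodes Min 2-Sat by clause triangles and heavily weighted variable edges. We know of no simpler published proof.

We keep their enumeration but need none of the special cases, because moving one end of each negative edge gives a flow problem directly. For hardness, we replace each edge of a Max Cut instance by a path with weights $1,-1,1$. No logical encoding or large weight is needed. The proof uses only two classical facts.

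- If the weights are nonnegative, a lightest cut separating two disjoint nonempty node sets can be found in polynomial time by one maximum flow computation [1].
- Computing the largest size $\operatorname{mc}(F)$ of a cut in an unweighted graph $F$ is NP-hard [3].

Both replacements have precedents. The first is a form of the weight shift in [7, Theorem 1]. It is also a form of the familiar complementing of a binary variable, used for instance by Reddi, Sarawagi and Vishwanathan [10]. The second is a signed version of the folklore fact that subdividing an edge twice raises the maximum cut by two. De Simone used a single subdivision to prove hardness on bipartite graphs (see [7, Lemma 3]). A similar replacement, followed by enumeration and flows, underlies the edge bipartization algorithm of Guo et al. [4] (see [9, Lemma 2.2]). Our contribution is to observe that these devices give the whole theorem.

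The next two sections present the two replacements, and the third deduces the theorem. We close with two applications, on which the proof does not depend.

## Min cut with a small negative matching

**Theorem 1.** *Let $m=m(G^-)$. Min $s$-$t$ Cut and Min Cut each reduce to at most $4^m$ maximum flow computations, and Min Proper Cut to at most $4^m|E|$, on graphs with at most $n+2$ nodes and $|E|$ edges.*

*Proof.* Let $X$ consist of $s$, $t$ and the endpoints of a maximal matching of $G^-$. There are at most $4^m$ partitions $(A,B)$ of $X$ with $s\in A$ and $t\in B$. For Min $s$-$t$ Cut it suffices to find, for each of them, a lightest cut separating $A$ from $B$.

Each negative edge can be written as $e=xv$ with $x\in X$. Replace it by an edge of weight $|w_e|$ that joins $v$ to $t$ if $x\in A$, and to $s$ if $x\in B$. A cut separating $A$ from $B$ contains exactly one of the old edge and the new edge, even if the new edge is a loop. In either case the replacement raises its weight by $|w_e|$, so the minimizers do not change. All weights are now nonnegative, and one flow computation finds a minimizer.

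For Min Cut, take two new isolated nodes as $s$ and $t$. For Min Proper Cut, try the endpoints of each edge as $s$ and $t$. □

## Min cut with a large negative matching

**Lemma 2.** *Replace each edge $uv$ of an unweighted graph $F$ by a path $u,a,b,v$ through two new nodes, with weights $1,-1,1$. The negative edges of the resulting graph form a matching, and its minimum cut has weight $-\operatorname{mc}(F)$.*

*Proof.* The middle edges are disjoint. Once the sides of the nodes of $F$ are fixed, each path can be optimized separately. If $u$ and $v$ are on opposite sides, the best contribution is $-1$, obtained by cutting only the middle edge. Otherwise an even number of the path's edges are cut, at most one of them negative. The best contribution is then $0$, obtained by cutting none. □

This already proves strong NP-hardness when the negative edges form a matching, which is Lemma 4 of [7]. It remains to pad the instance so that it has a prescribed negative graph.

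**Corollary 3.** *Let $F$ have $p\ge1$ nodes and $q$ edges, and let $M$ be a matching with at least $p+q$ edges in a graph $H$. In polynomial time we can build a graph $G$ with weights $\pm1$ and $G^-=H$ whose minimum cut has weight $q-|M|-\operatorname{mc}(F)$, together with an edge $st$ that lies in every minimum cut.*

*Proof.* Start with the graph of Lemma 2, and attach a pendant edge of weight $-1$ to each node of $F$. The negative edges now form a perfect matching of size $p+q$. After adding isolated edges of weight $-1$ and isolated nodes, we can therefore identify the nodes with those of $H$ and the negative edges with $M$.

Each of the $|M|-q$ added edges has a new endpoint of degree one. Hence it lies in every minimum cut and lowers the optimum by one. Take any of these edges as $st$.

Finally, insert each edge of $H$ outside $M$ twice, with weights $-1$ and $1$. This changes no cut weight. □

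## The boundary

Hardness cannot hold for a completely arbitrary class with large matching number, as graphs consisting only of a negative matching show. In [7] instances are classified by their negative edges, and the other edges and the magnitudes are left free. A reduction must also be able to write its instances down. To make this explicit, call a family $\mathcal H$ of graphs *constructible* if, given $N$, a member with at least $N$ nodes can be produced in time polynomial in $N$.

**Theorem 4 (McCormick, Rao and Rinaldi).** *Fix an integer $k>0$. The following hold for each of Min Cut, Min Proper Cut and Min $s$-$t$ Cut.*

*(a) The problem is polynomially solvable on every class of weighted graphs with $m(G^-)=O(\log n^k)$.*

*(b) Let $\mathcal H$ be a constructible family whose $n$-node members have matching number $\Omega(n^{1/k})$. The problem is strongly NP-hard on the weighted graphs with $G^-\in\mathcal H$. It is also strongly NP-hard on the simple weighted graphs for which $G^-$ consists of the nodes and a maximal matching of a member of $\mathcal H$. In both cases the weights $\pm1$ suffice.*

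*Proof.* Part (a) follows from Theorem 1, since $4^{O(\log n^k)}$ is polynomial in $n$.

For (b), let $F$ be an unweighted graph with $p$ nodes and $q$ edges. Produce a member $H$ of $\mathcal H$ with at least $C(p+q)^k$ nodes, where the constant $C$ is large enough to ensure $m(H)\ge2(p+q)$. Apply Corollary 3 to a maximal matching of $H$. Because of the edge $st$, all three problems have the same optimum, and this optimum determines $\operatorname{mc}(F)$. For the statement on simple graphs, omit the last step in the proof of Corollary 3. □

The instances built in [7, Corollary 5] correspond to the case where $\mathcal H$ consists of matchings padded with isolated nodes. Other negative graphs are covered there by the remark that extra negative edges cannot make the problem easier. The last step of Corollary 3 makes that remark precise.

## Applications

*1. The range between the two bounds.* The range between $\log n$ and $n^{1/k}$ is left open in [7]. Assume the Exponential Time Hypothesis. Then 3-Sat with $r$ clauses cannot be solved in time $2^{o(r)}$ [6]. The standard reductions from 3-Sat through Not-All-Equal Sat to Max Cut on multigraphs have linear size [8, Chapter 9]. So $\operatorname{mc}(F)$ cannot be computed in time $2^{o(p+q)}$.

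Let $\mathcal H$ be constructible with $m(H)=\omega(\log n)$. Produce members for $N=1,2,\dots$ until a greedy matching has at least $p+q$ edges. For every $\varepsilon>0$ and all sufficiently large $p+q$, this happens by $N=\lceil 2^{\varepsilon(p+q)}\rceil$. The graph of Corollary 3 is thus built in time $2^{o(p+q)}$. Under the hypothesis, therefore, none of the three problems is polynomial on the graphs with $G^-\in\mathcal H$, and the logarithmic bound in Theorem 4(a) is best possible.

*2. Prescribing every sign in a simple graph.* In Theorem 4(b) one cannot in general require both that $G$ be simple and that $G^-\in\mathcal H$. For example, if $G$ is simple and $G^-=K_{n/2,n/2}$, then the negative edges themselves form a minimum cut. The same ideas identify the right parameter for this stricter setting.

For a simple graph $H$ on $V$, the *orthant* of $H$ is the set of weightings of the complete graph on $V$ that are negative on $H$ and positive elsewhere. Call a triple of nodes *odd* if it spans one or three edges of $H$, and let $\tau(H)$ be the largest number of disjoint odd triples. We use Harary's description of balanced signed complete graphs [5] and the switching operation on cuts [2], both spelled out in the proof.

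**Theorem 5.** *Let $\mathcal H$ be a family of simple graphs. Min Cut on the orthants of its members is polynomially solvable if $\tau(H)=O(\log n)$. It is strongly NP-hard if $\mathcal H$ is constructible and $\tau(H)=\Omega(n^{1/k})$ for a fixed $k>0$.*

*Proof.* Greedily choose a maximal collection of disjoint odd triples, and let $X$ be its union. Then $X$ meets every odd triple, so $\tau(H)\le|X|\le3\tau(H)$.

For the algorithm, pick $z\notin X$ and let $U$ be the set of its neighbors in $H-X$. (If $X=V$, let $U=\emptyset$.) No triple through $z$ in $V\setminus X$ is odd, so the edges of $H-X$ are exactly the pairs in $V\setminus X$ with one endpoint in $U$. Negate the weights on $\delta(U)$ to obtain $w'$. Now $X$ meets every negative edge, so these edges have matching number at most $3\tau(H)$. Moreover, since $\delta(S\triangle U)=\delta(S)\triangle\delta(U)$,
$$w(\delta(S\triangle U))=w'(\delta(S))+w(\delta(U))\qquad\text{for all }S\subseteq V.$$
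Theorem 1 applied to $w'$ thus solves the problem.

For hardness, let $F$ have $p$ nodes and $q$ edges. In polynomial time we obtain $H\in\mathcal H$ for which the greedy collection has at least $p+q$ triples. Identify the nodes of $F$ with one node from each of $p$ triples, and give each edge $uv$ of $F$ its own triple $\{a,b,c\}$ among the rest. One of the paths $u,a,b,v$ and $u,a,c,b,v$ contains an odd number $h_{uv}$ of edges of $H$. On that path, give weight $-1$ to the edges of $H$ and weight $1$ to the others. Give weight $0$ to all pairs on no chosen path.

By placing the inner nodes of a path, we can cut precisely the odd subsets of its edges when $u$ and $v$ are separated, and precisely the even subsets otherwise. The best contribution is therefore $-h_{uv}$ in the first case and $1-h_{uv}$ in the second. Hence the minimum cut has weight
$$\mu=\sum_{uv\in E(F)}(1-h_{uv})-\operatorname{mc}(F).$$
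Multiply all weights by $n^2$. Then replace each zero by $-1$ or $1$, as the orthant requires. This last step changes every cut weight by less than $n^2/2$, so dividing the new optimum by $n^2$ and rounding recovers $\mu$. □
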